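# Sharp worst-case coding theorems for phase error correction: Modified Toeplitz matrices, random matrices and maximal arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a linear universal₂ function hashes $n$ bits of conditional min-entropy $h$ to $m$ bits. Tsurumaru showed that the associated phase error correction (PEC) fails with average probability at most $2^{m-h}$, and that this yields the leftover hashing lemma (LHL) at a cost of three key bits. We determine how far both statements can be improved, in the worst case over sources, as $m$, $h-m$ and $n-h$ grow.

We construct a classical source on which every modified Toeplitz matrix fails with probability at least $(1-o(1))2^{m-h}$, whatever the decoder. In contrast, a uniformly random full-rank matrix fails with average probability at most $\frac12 2^{m-h}$ under arbitrary quantum side information, and no binary linear family has a smaller constant. A proof that bounds the trace distance by a function of the failure probability therefore costs, at best, two bits with the first family and one bit with the second.

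For linear hashing of the plane $\mathbb F_q^2$ we also find cases of exact equality. For odd $q$, nontrivial equality is impossible with classical side information but occurs with quantum side information.

## I. Introduction

The last step of quantum key distribution (QKD) is privacy amplification (PA), which compresses a partly secret $n$-bit string into an $m$-bit key. Suppose that the string has conditional min-entropy at least $h$, and put

$$x:=2^{m-h}.$$

Two standard methods bound the $L_1$ distance $d_1$ between the actual key and an ideal one.

- *The LHL-based approach* [5] gives $d_1\le\sqrt x$ for every universal₂ hash function.
- *The PEC-based approach* [2]–[4] regards a linear hash function as a code for phase errors, and bounds $d_1$ through the probability that decoding fails.

Tsurumaru [1] connected them by a coding theorem: for a linear universal₂ function, the average failure probability is at most $x$. He deduced $d_1\le2\sqrt2\sqrt x$, which matches the LHL once the key is shortened by three bits.

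Our goal is to find how much of this gap belongs to the method itself. The table gives the answer, up to factors $1+o(1)$ as $m$, $h-m$ and $n-h$ tend to infinity.

| Hash family | Worst-case failure probability | Best bound on $d_1$ through it | Cost in bits |
|---|---|---|---|
| Linear universal₂, bounds of [1] | $\le x$ | $\le2\sqrt2\sqrt x$ | $\le3$ |
| Modified Toeplitz matrices | $x$ | $2\sqrt x$ | 2 |
| Uniform full-rank matrices | $x/2$ | $\sqrt2\sqrt x$ | 1 |

The last two rows are the extremes. No linear universal₂ family is worse than the second row, and no binary linear family is better than the third. Thus the modified Toeplitz family, a standard choice for PA [6], is asymptotically as bad for PEC as universality allows.

We first construct a set that meets every fiber of every modified Toeplitz matrix in either no point or a fixed number of points (Theorem 1). We then prove the constant $1/2$ for uniform matrices by comparing Eve's states for two key values at a time (Theorem 2). Next we study exact equality (Theorem 3). Finally we translate the first two theorems into key lengths (Corollary 1).

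Three remarks place these results.

First, the lower bounds concern the worst source of a given min-entropy. They limit a method of proof. They do not show that Toeplitz hashing is less secure than the LHL states, and a particular protocol may exclude our sources.

Second, we borrow several tools. The Toeplitz construction is modelled on Denniston's maximal arcs [14], which also appear in Theorem 3. That theorem further uses the nonexistence result of Ball, Blokhuis and Mazzocca [15] and the phase point operators of [16]. Theorem 2 uses the measurement of Beigi and Tomamichel [18] and a trace inequality. For normalized states, this inequality follows from results of Beigi, Hirche and Tomamichel [17]. We give a direct proof of the unnormalized form that we need.

Third, the closest earlier work is the sequel [7] to [1]. Extending work of Renes [8], it identifies the optimal failure probability with a fidelity and treats more hash families, but keeps the bound $x$. Known converses for extraction leave constant factors open. This includes the entropy-loss bound of [9] and the recent trace-distance converse of Regula and Cheng [10] for 4-universal functions. The improved hashing lemmas of [11], [12] concern smoothing, whereas our gap appears without smoothing. Matsuura et al. [13] obtain asymptotically optimal rates from PEC by using a better decoder, whereas our lower bounds already allow the best one. To our knowledge, neither optimal constant was known.

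## II. Review of Privacy Amplification and Phase Error Correction

### A. Definitions

Let $1\le m<n$, $M=2^m$ and $N=2^n$. A *source* is a normalized state

$$\rho=\sum_{a\in\mathbb F_2^n}|a\rangle\langle a|_A\otimes\rho^a,$$

where the $\rho^a$ act on Eve's finite-dimensional system $E$. We put $\rho_E=\sum_a\rho^a$, and call $E$ *classical* if the $\rho^a$ commute. The number $p(\rho):=2^{-H_{\min}(A|E)}$ is Eve's optimal probability of guessing $a$ [19].

As in [1], hash functions $g:\mathbb F_2^n\to\mathbb F_2^m$ are linear and surjective, except where Section III-C says otherwise. A random function $G$ is universal₂ if $\Pr[G(a)=G(a')]\le1/M$ for $a\ne a'$. We write

$$\rho^{g,k}=\sum_{a:\,g(a)=k}\rho^a,\qquad d_1(g,\rho)=\sum_k\big\|\rho^{g,k}-\rho_E/M\big\|_1 .$$

In the virtual scheme of [1], Alice holds an ancilla that purifies $\rho$. She measures the phase syndrome of the code $C^g$ spanned by the rows of $g$. She then measures the ancilla, in a way that may depend on $\rho$, $g$ and the syndrome, and applies phase flips. PEC fails if a phase measurement of $A$ would now give a nonzero result. We denote by $P^{\rm ph}(g,\rho)$ the smallest failure probability over all ancilla measurements, and define

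$$W(G,h):=\sup_{\rho:\ p(\rho)\le2^{-h}}\ \mathbb E\,P^{\rm ph}(G,\rho).$$

Throughout, $o(1)$ refers to the limit $\min(m,h-m,n-h)\to\infty$.

### B. Existing results

The coding theorem [1, Theorem 1] states that

$$W(G,h)\le x\qquad\text{for universal}_2\ G. \tag{1}$$

The optimal failure probability is given by [7, Theorem 1]:

$$P^{\rm ph}(g,\rho)=1-\frac1M\max_\sigma\Big(\sum_k\big\|\sqrt{\rho^{g,k}}\sqrt\sigma\big\|_1\Big)^2, \tag{2}$$

where $\sigma$ ranges over normalized states of $E$.

### C. Classical side information

Suppose that the $\rho^{g,k}$ are diagonal in a common basis, with entries $\Pr(k,e)$. Dephasing $\sigma$ cannot decrease the fidelities in (2), so the Cauchy–Schwarz inequality gives

$$P^{\rm ph}(g,\rho)=1-\frac1M\sum_e\Big(\sum_k\sqrt{\Pr(k,e)}\Big)^2. \tag{3}$$

In particular, if for each $e$ the key is uniform on some set, then $P^{\rm ph}$ is the expected fraction of key values outside that set.

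We will also *dilute* sources. Let $\rho_0$ have classical $E$, with $p_0=p(\rho_0)>1/N$, and let $1/N\le p\le p_0$. Prepare $\rho_0$ with probability $\theta=(p-1/N)/(p_0-1/N)$. Otherwise prepare a uniform secret string, and in both cases tell Eve which was chosen. The resulting source satisfies

$$p(\rho)=p,\qquad P^{\rm ph}(g,\rho)=\theta\,P^{\rm ph}(g,\rho_0)\quad\text{for all }g. \tag{4}$$

## III. Optimal Constants in the Coding Theorem

### A. Modified Toeplitz matrices

Write $\mathbb F_2[t]_{<j}$ for the polynomials of degree less than $j$. Split the input as $a=(u,b)$, where $u\in\mathbb F_2[t]_{<n-m}$ and $b\in\mathbb F_2^m$. We regard $b$ and the key as linear functionals on $\mathbb F_2[t]_{<m}$. The seed $z$ is a linear functional on $\mathbb F_2[t]_{<n-1}$, and

$$g_z(u,b):\ f\longmapsto b(f)+z(uf).$$

After reversing the coefficients of $u$, the matrix of $g_z$ is $(T\,|\,I)$ with $T$ Toeplitz. Let $G_{\rm T}$ be $g_z$ with $z$ uniform. It is universal₂: the functional $z(u\,\cdot)$ is uniform when $u\neq0$, and $g_z(0,b)=b$.

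**Theorem 1 (Modified Toeplitz hashing saturates the coding theorem).** *Let $r\ge1$ and $\ell>(r-1)(2^{r-1}-1)$ be integers, and suppose that $m\ge\ell+r$ and $m+\ell\le h\le n$. There is a source with classical $E$ and min-entropy $h$ such that, for every seed $z$,*

$$P^{\rm ph}(g_z,\rho)\ge(1-2^{-r})(1-2^{r-\ell})(1-2^{h-n})\,x. \tag{5}$$

*Consequently $W(G_{\rm T},h)=(1-o(1))\,x$.*

Moderate parameters suffice. With $r=5$ and $\ell=61$, the bound exceeds $0.96\,x$ whenever $m\ge66$, $h-m\ge61$ and $n-h\ge10$.

The source is built from the following set.

> **The set $S$**
>
> 1. Put $\nu=2^{r-1}$, $U=\mathbb F_2[t]_{<\ell}$ and $\Lambda=\mathbb F_2[t]_{<r}$.
> 2. Let a bar denote reduction modulo a fixed irreducible polynomial of degree $r$, with values in $\mathbb F_{2^r}$. Fix a linear map $\tau:\mathbb F_{2^r}\to\mathbb F_2$ with $\tau(1)=1$.
> 3. For $\lambda\in\Lambda$ and $(u,b)\in U\times\mathbb F_2^m$, define
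> $$Q_\lambda(u,b)=b(\lambda u+\lambda^\nu)+\tau(\bar\lambda^{\nu}\bar u).$$
> 4. Let $S\subset U\times\mathbb F_2^m$ be the common zero set of all the $Q_\lambda$.

Both $\lambda u$ and $\lambda^\nu$ have degree at most $\ell+r-2<m$, so $Q_\lambda$ is well defined. Since $\nu$ is a power of two, $Q_\lambda$ is additive in $\lambda$. Hence $S$ is cut out by $r$ equations, one for each element of a basis of $\Lambda$.

**Lemma 1.** *Every fiber of every $g_z$ contains either $0$ or $2^{\ell-r}$ points of $S$. Moreover, $|S|=2^{m-r}(2^\ell-2^r+1)>0$.*

*Proof.* For $\lambda\ne0$ put $u_\lambda=\lambda^{\nu-1}$, which lies in $U$ by the assumption on $\ell$. We have $\lambda u_\lambda+\lambda^\nu=0$ and $\bar\lambda\neq0$. Therefore

$$Q_\lambda(u_\lambda,b)=\tau(\bar\lambda^{2^r-1})=1\qquad\text{for every }b. \tag{6}$$

Fix $z$ and a key $k$. The part of the fiber inside $U\times\mathbb F_2^m$ is parametrized by $u\in U$, with $b=k+z(u\,\cdot)$. On it,

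$$Q_\lambda=k(\lambda u+\lambda^\nu)+z(\lambda u^2+\lambda^\nu u)+\tau(\bar\lambda^\nu\bar u).$$

This is affine in $u$, because squaring is additive. If the $r$ equations have independent linear parts, they have $2^{\ell-r}$ solutions. Otherwise some $Q_\lambda$ with $\lambda\ne0$ is constant in $u$. By (6) the constant is $1$, and there is no solution.

To count $S$, fix $u$ instead. The equations are now affine in $b$, with linear parts given by the polynomials $\lambda u+\lambda^\nu$. For $\lambda\neq 0$, such a polynomial vanishes only when $u=u_\lambda$. If $u$ is none of the $u_\lambda$, there are thus $2^{m-r}$ solutions. Otherwise there are none, by (6). The $2^r-1$ polynomials $u_\lambda$ are nonzero and distinct, by unique factorization when $r\ge2$. This gives the count. ∎

*Proof of Theorem 1.* Let $\rho_0$ be uniform on $S$, with trivial $E$. By Lemma 1, the key is uniform on $|S|/2^{\ell-r}$ values for every seed. By (3), the failure probability is

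$$P_0=(2^r-1)2^{-\ell},\qquad\text{so that}\qquad \frac{P_0|S|}{M}=(1-2^{-r})(1-P_0).$$

Since $|S|<2^{m+\ell}\le2^h$, we can dilute $\rho_0$ to min-entropy $h$. The weight satisfies $\theta\ge(2^{-h}-2^{-n})|S|$, and (4) gives (5). For the last claim, combine (5) with (1), letting first $\ell$ and then $r$ grow. ∎

Classical decoding does not show this behavior. Suppose that a phase error with distribution $\mu$ is decoded from its syndrome alone. Maximum likelihood decoding fails with probability at most

$$\frac12\sum_{v\ne v',\ v+v'\in C^g}\sqrt{\mu(v)\mu(v')}.$$

Under $G_{\rm T}$, a nonzero word lies in $C^g$ with probability at most $M/N$. The average is therefore at most $x/2$, where $h=n-H_{1/2}(\mu)$ is the entropy that [1] assigns to this situation. Although the source of Theorem 1 is classical, its phase information is held in nonorthogonal ancilla states, and this argument does not apply.

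### B. Uniformly random matrices

Let $G_{\rm U}$ be uniform over all surjective linear maps. This family recovers the constant $1/2$ for every quantum source.

**Theorem 2 (Optimal coding theorem for binary linear hashing).**

*(a) For any source $\rho$, let $\bar p$ be Eve's optimal probability of guessing $a$ when she is also given the first $m-1$ rows of $G_{\rm U}$ and the first $m-1$ key bits. Then*

$$\mathbb E\,P^{\rm ph}(G_{\rm U},\rho)\le\Big(1-\frac1M\Big)\bar p\le\frac{M-1}{2}\,p(\rho). \tag{7}$$

*(b) For $m\le h\le n$, there is a source with classical $E$ and min-entropy $h$ such that every surjective linear $g$ satisfies*

$$P^{\rm ph}(g,\rho)\ge\frac{(M-1)(2^{n-h}-1)}{2(N-1)}\Big(1-\frac x2\Big). \tag{8}$$

*Consequently both $W(G_{\rm U},h)$ and $\inf_GW(G,h)$ equal $(\frac12-o(1))\,x$.*

We prove part (a) in Appendix A and part (b) in Appendix B. By Theorem 1, part (a) cannot follow from universality alone. The extra property we use is that the last key bit remains universal on each fiber of the other bits, in every basis of the key space.

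### C. Cases of exact equality

In this subsection, inputs and keys may range over any finite sets. We let $M$ be the number of key values and take (2) as the definition of $P^{\rm ph}$. Omitting a linearization step from the proof of (1) in [1] gives the following refinement.

**Lemma 2.** *If $\Pr[G(a)=G(a')]\le\delta\le1$ for all $a\neq a'$, then*

$$\mathbb E\,P^{\rm ph}(G,\rho)\le1-\frac1{M\,[\delta+(1-\delta)p(\rho)]}.$$

For a prime power $q$, let $G_q$ be a uniformly random nonzero $\mathbb F_q$-linear map $\mathbb F_q^2\to\mathbb F_q$. Its fibers are the lines in a random direction, and $\delta=1/(q+1)$. Hence

$$\mathbb E\,P^{\rm ph}(G_q,\rho)\le1-\Phi(p(\rho)),\qquad\Phi(p):=\frac{q+1}{q(1+qp)}. \tag{9}$$

For even $q$, this is an instance of the binary setting with $n=2m$.

**Theorem 3 (Classical and quantum maximal arcs).**

*(a) Let $q$ be even and let $d$ divide $q$. Equality holds in (9) for a source with trivial $E$ and $1/p(\rho)=(q+1)(d-1)+1$.*

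*(b) Let $q$ be odd. No source with classical $E$ and $q^{-2}<p(\rho)<1$ attains equality.*

*(c) Let $q$ be odd. Equality holds for a source with a $q$-dimensional quantum system $E$ and $1/p(\rho)=q(q-1)/2$.*

Lemma 2 and Theorem 3 are proved in Appendix C. The source in (a) is uniform on a *maximal arc of degree $d$*, a set meeting every line in $0$ or $d$ points. The source in (c) has the parameters that such an arc would have at the nonintegral degree $q/2$.

## IV. Application to Security Proofs

### A. From the failure probability to secrecy

Call a nondecreasing function $f$ a *conversion* if $d_1(g,\rho)\le f(P^{\rm ph}(g,\rho))$ for all $g$ and $\rho$. The conversion used in [1] is $2\sqrt{2P}$. We show in Appendix D that the optimal leading term is $2\sqrt P$.

**Lemma 3.** *The function $2\sqrt P+P$ is a conversion. Every conversion satisfies $f(P)\ge2\sqrt{P(1-P)}$ for $0\le P\le\frac12$.*

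The best secrecy bound that the failure probability yields from the min-entropy is

$$B(G,h):=\inf_{f}\ \sup_{\rho:\ p(\rho)\le2^{-h}}\mathbb E\,f\big(P^{\rm ph}(G,\rho)\big),$$

where $f$ ranges over conversions. Using a suboptimal decoder, or moving the average inside a concave $f$, can only give a larger bound.

**Corollary 1 (Cost of the PEC-based approach).** *Every linear universal₂ function has $B(G,h)\le2\sqrt x+x$. Moreover,*

$$B(G_{\rm T},h)=(2+o(1))\sqrt x,\qquad B(G_{\rm U},h)=(\sqrt2+o(1))\sqrt x,$$

*and $\inf_GB(G,h)=(\sqrt2+o(1))\sqrt x$, the infimum being over all random surjective binary linear maps.*

*Proof.* For the upper bounds, apply Jensen's inequality to $2\sqrt P+P$, and use (1) or (7). The lower bounds (5) and (8) hold for each function in the respective family. Inserting them into the second part of Lemma 3 gives the matching lower bounds. ∎

One key bit changes $\sqrt x$ by a factor $\sqrt2$. The two families thus cost two bits and one bit relative to the LHL.

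### B. Consequences for QKD

QKD proofs use sub-normalized states. Let such a state have trace $\eta\le1$ and min-entropy at least $h$. Normalizing it gives

$$\mathbb E\,d_1\le\eta\big(2\sqrt{cx/\eta}+cx/\eta\big)\le2\sqrt{cx}+cx,$$

with $c=1$ for linear universal₂ functions and $c=\frac12$ for $G_{\rm U}$. This bound can replace [1, Corollary 1] in the smoothing argument and the QKD proof of that paper. Conversely, PA is a special case of QKD, so a general PEC-based proof that uses only the min-entropy and a conversion is subject to the lower bounds of Corollary 1.

## V. Conclusion

The constant in the coding theorem of [1] is optimal, and modified Toeplitz hashing attains it asymptotically. Uniformly random matrices halve it, which is the best possible for binary linear hashing. For proofs that pass through the failure probability, the three-bit gap to the LHL therefore shrinks to two bits for all universal₂ functions and to one bit for the best ones, and no further.

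Our construction uses the identity block of $(T\,|\,I)$. We have not determined the constant for Toeplitz matrices without that block.

## Appendix A: Proof of Theorem 2(a)

For $\Sigma\ge0$ and Hermitian $X,Y$ supported on the support of $\Sigma$, define

$$\langle X,Y\rangle_\Sigma=\int_0^\infty{\rm Tr}\big[X(\Sigma+t)^{-1}Y(\Sigma+t)^{-1}\big]\,dt.$$

This form is symmetric and bilinear. It satisfies $\langle\Sigma,Y\rangle_\Sigma={\rm Tr}\,Y$ and $\langle X,Y\rangle_{\Sigma/2}=2\langle X,Y\rangle_\Sigma$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

### 1) A trace inequality

**Lemma 4.** *For all $\alpha,\beta\ge0$,*

$$\|\sqrt\alpha-\sqrt\beta\|_2^2\le\langle\alpha-\beta,\alpha-\beta\rangle_{\alpha+\beta}.$$

*Proof.* Restrict to the support of $\alpha+\beta$. By continuity we may then assume $\alpha,\beta>0$. Put

$$\Sigma_\theta=\theta\alpha+(1-\theta)\beta,\qquad\kappa(\theta)=\langle\alpha,\beta\rangle_{\Sigma_\theta}.$$

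The two sides of the claim equal ${\rm Tr}(\alpha+\beta)-2\,{\rm Tr}\sqrt\alpha\sqrt\beta$ and ${\rm Tr}(\alpha+\beta)-2\kappa(\frac12)$. It therefore suffices to prove

$${\rm Tr}\sqrt\alpha\sqrt\beta\ \ge\ \int_0^1\frac{\kappa(\theta)\,d\theta}{\pi\sqrt{\theta(1-\theta)}}\ \ge\ \kappa(\tfrac12). \tag{10}$$

*First inequality.* The formula $\sqrt\mu=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-u\mu})u^{-3/2}du$ gives

$${\rm Tr}\sqrt\alpha\sqrt\beta=\frac1{4\pi}\int_0^\infty\!\!\int_0^\infty{\rm Tr}\big[(I-e^{-u\alpha})(I-e^{-v\beta})\big]\frac{du\,dv}{(uv)^{3/2}}.$$

Let $Z(u,v)={\rm Tr}\,e^{-u\alpha-v\beta}$. The Golden–Thompson inequality says that ${\rm Tr}\,e^{-u\alpha}e^{-v\beta}\ge Z(u,v)$. The trace in the integrand is thus at least

$$Z(0,0)-Z(u,0)-Z(0,v)+Z(u,v)=\int_0^u\!\!\int_0^vZ_{12},$$

where the mixed derivative is

$$Z_{12}(u,v)=\int_0^1{\rm Tr}\big[\alpha\,e^{-s(u\alpha+v\beta)}\beta\,e^{-(1-s)(u\alpha+v\beta)}\big]ds.$$

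Since $\alpha,\beta>0$, this derivative is bounded and decays exponentially in $u+v$. Fubini's theorem applies. Substituting $(u,v)=(w\theta,w(1-\theta))$, we get

$${\rm Tr}\sqrt\alpha\sqrt\beta\ge\frac1\pi\iint\frac{Z_{12}\,du\,dv}{\sqrt{uv}}=\int_0^1\frac{d\theta}{\pi\sqrt{\theta(1-\theta)}}\int_0^\infty Z_{12}\big(w\theta,w(1-\theta)\big)\,dw .$$

In an eigenbasis of $\Sigma_\theta$ with eigenvalues $\mu_i$, the inner integral is

$$\sum_{i,j}\alpha_{ij}\beta_{ji}\int_0^1\frac{ds}{s\mu_j+(1-s)\mu_i}=\sum_{i,j}\alpha_{ij}\beta_{ji}\int_0^\infty\frac{dt}{(\mu_i+t)(\mu_j+t)}=\kappa(\theta).$$

*Second inequality.* The weight in (10) is a probability density with mean $\frac12$, so it suffices to show that $\kappa$ is convex. Fix $t$ and put

$$R=(\Sigma_\theta+t)^{-1},\quad X=R^{1/2}\alpha R^{1/2},\quad Y=R^{1/2}\beta R^{1/2},\quad D=X-Y.$$

Using $dR/d\theta=-R(\alpha-\beta)R$ and expanding, we find

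$$\begin{aligned}\frac12\frac{d^2}{d\theta^2}{\rm Tr}[\alpha R\beta R]&={\rm Tr}[XD^2Y+XDYD+XYD^2]\\&={\rm Tr}[3X^3Y+3XY^3-4X^2Y^2-2XYXY]\\&=3\,{\rm Tr}[X\,DYD]+\|XY-YX\|_2^2\ \ge0.\end{aligned}$$

Integrating over $t$ shows that $\kappa$ is convex. ∎

### 2) Reduction to pairs of key values

Let $K=\sum_k\sqrt{\rho^{g,k}}$, and choose $\sigma=K^2/{\rm Tr}K^2$ in (2). Bounding each trace norm from below by the trace gives

$$P^{\rm ph}(g,\rho)\le1-\frac{{\rm Tr}K^2}{M}=\frac1M\sum_{\{k,k'\}}\big\|\sqrt{\rho^{g,k}}-\sqrt{\rho^{g,k'}}\big\|_2^2,$$

where the sum is over unordered pairs of distinct keys.

Group the pairs by their difference $k+k'$. The distribution of $G_{\rm U}$ is invariant under invertible linear maps of the key space, so the $M-1$ groups have equal expectations. Taking the group in which only the last bit differs, we obtain

$$\mathbb E\,P^{\rm ph}(G_{\rm U},\rho)\le\frac{M-1}M\ \mathbb E\sum_{y\in\mathbb F_2^{m-1}}\big\|\sqrt{\rho^{G_{\rm U},y0}}-\sqrt{\rho^{G_{\rm U},y1}}\big\|_2^2. \tag{11}$$

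### 3) Averaging over the last row

Fix the first $m-1$ rows $g'$, and let $\chi$ be the last row. Put $F_y=g'^{-1}(y)$ and

$$\Sigma_y=\sum_{a\in F_y}\rho^a,\qquad\Delta_y=\sum_{a\in F_y}(-1)^{\chi(a)}\rho^a.$$

By Lemma 4, the $y$-th term of (11) is at most $\langle\Delta_y,\Delta_y\rangle_{\Sigma_y}$. Note that $\Sigma_y$ does not depend on $\chi$.

The restriction of $\chi$ to $\ker g'$ is a uniform nonzero functional. For distinct $a,a'\in F_y$, it follows that

$$\mathbb E_\chi(-1)^{\chi(a+a')}=-\frac1{|\ker g'|-1}<0.$$

Since $\langle\rho^a,\rho^{a'}\rangle_{\Sigma_y}\ge0$, the cross terms can be dropped:

$$\mathbb E_\chi\langle\Delta_y,\Delta_y\rangle_{\Sigma_y}\le\sum_{a\in F_y}{\rm Tr}[\rho^a\Pi_a],\qquad\Pi_a:=\int_0^\infty(\Sigma_y+t)^{-1}\rho^a(\Sigma_y+t)^{-1}dt.$$

The operators $\Pi_a$, $a\in F_y$, are positive and sum to the support projector of $\Sigma_y$. They form a measurement that Eve can perform once she knows $g'$ and $y$. After summing over $y$ and averaging over $g'$, the right-hand side is her probability of guessing $a$ with this measurement. It is thus at most $\bar p$, which proves the first inequality of (7).

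If Eve is not given $y$, she can guess it at random. Hence $\bar p\le2^{m-1}p(\rho)$, which proves the second. ∎

## Appendix B: Proof of Theorem 2(b)

The case $h=n$ is trivial, so let $r=\lceil n-h\rceil\ge1$. Define $\rho_0$ by choosing $a$ uniformly and giving Eve a uniformly random $r$-dimensional space $V$ of linear functionals, together with their values at $a$. Then $p(\rho_0)=2^{r-n}$.

Fix $g$, and let $J$ be the number of nonzero vectors in $V\cap C^g$. Given Eve's data, the key is uniform on a fraction $1/(J+1)$ of its values. Since $J\in\{0,1,3,7,\dots\}$, equation (3) gives

$$P^{\rm ph}(g,\rho_0)=\mathbb E\frac J{J+1}\ge\mathbb E\Big[\frac J2-\frac{J(J-1)}8\Big].$$

Distinct nonzero binary vectors are linearly independent, so

$$\mu:=\mathbb EJ=\frac{(M-1)(2^r-1)}{N-1},\qquad\mathbb E\,J(J-1)=\mu\,\frac{(M-2)(2^r-2)}{N-2}\le\mu^2.$$

Also $\mu\le M2^r/N\le2x$. Therefore $P^{\rm ph}(g,\rho_0)\ge\frac\mu2(1-\frac x2)$. Diluting with $\theta=(2^{n-h}-1)/(2^r-1)$ gives (8). ∎

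## Appendix C: Proofs of Lemma 2 and Theorem 3

### 1) Proof of Lemma 2

Let $c(a,a')={\rm Tr}[\rho^a\rho_E^{-1/2}\rho^{a'}\rho_E^{-1/2}]$. These numbers are nonnegative and sum to one. Their diagonal sum $\gamma$ is the success probability of the pretty good measurement, so $\gamma\le p(\rho)$. Put $\Gamma_g=\sum_{g(a)=g(a')}c(a,a')$.

The sandwiched Rényi divergence is nondecreasing in its order [20]. For states with ${\rm supp}\,\omega\subseteq{\rm supp}\,\omega'$, comparing the orders $\frac12$ and $2$ gives

$$\|\sqrt\omega\sqrt{\omega'}\|_1^2\ge1/{\rm Tr}[(\omega\,\omega'^{-1/2})^2].$$

Apply this to the actual key state and the ideal state $I/M\otimes\rho_E$. By (2), $1-P^{\rm ph}(g,\rho)\ge1/(M\Gamma_g)$. Hence

$$1-\mathbb E\,P^{\rm ph}\ \ge\ \mathbb E\frac1{M\Gamma_G}\ \ge\ \frac1{M\,\mathbb E\,\Gamma_G}\ \ge\ \frac1{M[\delta+(1-\delta)\gamma]}. \tag{12}$$

The lemma follows from $\gamma\le p(\rho)$. ∎

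### 2) Proof of Theorem 3(a)

We recall Denniston's construction [14]. Identify the plane with $\mathbb F_{q^2}$, and let $\mathcal N(a)=a^{q+1}$ be the norm. Choose an additive subgroup $H\subseteq\mathbb F_q$ of order $d$, and put $S=\mathcal N^{-1}(H)$. Each nonzero norm is taken $q+1$ times, so $|S|=(q+1)(d-1)+1$.

On a line through the origin, $t\mapsto\mathcal N(tv)=t^2\mathcal N(v)$ is a bijection of $\mathbb F_q$. Such a line contains $d$ points of $S$. On any other line,

$$\mathcal N(a+tv)=\mathcal N(a)+ct+\mathcal N(v)t^2,\qquad c=av^q+a^qv\neq0.$$

The map $t\mapsto ct+\mathcal N(v)t^2$ is additive and two-to-one, so its image $L$ has index two. The norm does not vanish on this line. It therefore takes each value outside $L$ exactly twice, and the line contains $2|H\setminus L|\in\{0,d\}$ points of $S$.

For the uniform source on $S$, equation (3) now gives $1-P^{\rm ph}=|S|/(qd)$ for every $g$. This equals $\Phi(1/|S|)$, because $|S|+q=(q+1)d$. ∎

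### 3) Proof of Theorem 3(b)

Suppose that a source with classical $E$ attains equality. Both $p(\rho)$ and $P^{\rm ph}$ are averages over Eve's value, and $\Phi$ is strictly convex. Every conditional distribution therefore attains equality, with the same value of $p$. So we may assume that $E$ is trivial.

Each inequality in the proof of Lemma 2 must now be an equality.

- From $\gamma=p(\rho)$, the source is uniform on a set $S$, with $1<|S|<q^2$.
- From the first inequality of (12), the key is uniform on its support for every $g$.
- From the second, the size of that support does not depend on $g$.

Thus all lines meet $S$ in $0$ or $d$ points, for a single $d$. Counting along the lines through a point of $S$ gives $|S|=(q+1)(d-1)+1$, so $1<d<q$. The line at infinity misses $S$, so $S$ is a maximal arc of degree $d$ in ${\rm PG}(2,q)$. By [15], for odd $q$ this plane has no maximal arc with $1<d<q$. ∎

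### 4) Proof of Theorem 3(c)

Let $E$ have the basis $|s\rangle$, $s\in\mathbb F_q$, and let $\psi$ be a nontrivial additive character. The phase point operators [16] are defined by

$$\langle s|A_{u,v}|t\rangle=1[s+t=2u]\ \psi\big(v(s-t)\big).$$

They are Hermitian and unitary, with trace one. Their sum over the line $u=u_0$ is $q|u_0\rangle\langle u_0|$. Their sum over the line $v=cu+c'$ is $q|\phi\rangle\langle\phi|$, where $\phi(s)=q^{-1/2}\psi(cs^2/2+c's)$. In each direction, the $q$ parallel lines thus give an orthonormal basis $\{\phi_k\}$.

Define the source

$$\rho^a=\frac{I-A_a}{q^2(q-1)},\qquad a\in\mathbb F_q^2.$$

Since $0\le\rho^a\le2I/(q^2(q-1))$, we have $p(\rho)\le p_*:=2/(q(q-1))$. For every $g$,

$$\rho^{g,k}=\frac{I-|\phi_k\rangle\langle\phi_k|}{q(q-1)}.$$

These operators are diagonal in the basis $\{\phi_k\}$. Given an outcome in that basis, the key is uniform on $q-1$ values. By (3), $P^{\rm ph}(g,\rho)=1/q=1-\Phi(p_*)$. As $\Phi$ is strictly decreasing, (9) forces $p(\rho)=p_*$, and equality holds. ∎

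## Appendix D: Proof of Lemma 3

Let $P=P^{\rm ph}(g,\rho)$. Purify the state after the optimal PEC, and write it as

$$|\Psi\rangle=\sqrt{1-P}\,|\Psi_0\rangle+\sqrt P\,|\Psi_1\rangle.$$

Here $A$ has phase zero in $|\Psi_0\rangle$ and only nonzero phases in $|\Psi_1\rangle$. Let $\mathcal E$ measure the key and discard everything except the key and $E$. By [1, Lemma 2], $\mathcal E(|\Psi\rangle\langle\Psi|)$ is the actual key state.

Dephasing $A$ in the phase basis turns $|\Psi\rangle\langle\Psi|$ into $(1-P)|\Psi_0\rangle\langle\Psi_0|+P\omega$ for some state $\omega$. A bit measurement on a phase eigenstate is uniform, so $\mathcal E$ maps the dephased state to the ideal key state. By monotonicity of the trace norm and the triangle inequality,

$$d_1(g,\rho)\le\left\|\begin{pmatrix}0&\sqrt{P(1-P)}\\\sqrt{P(1-P)}&P\end{pmatrix}\right\|_1+P=\sqrt{4P-3P^2}+P\le2\sqrt P+P.$$

For the converse, fix $g$ and $P\le\frac12$, and put $\epsilon=2\sqrt{P(1-P)}$. Let $a$ be uniform, and give Eve a bit that equals the first key bit with probability $(1+\epsilon)/2$. Then $d_1=\epsilon$, while (3) gives $P^{\rm ph}=\frac12(1-\sqrt{1-\epsilon^2})=P$. ∎
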